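\documentclass[reqno, 10pt]{amsart}

\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\no}{\noindent}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The $K$-extremal copula for Gaussian samples]
{Kendall's tau characterizes the $K$-extremal copula for Gaussian samples with a diverging maximum}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Consider Gaussian vectors with standard normal marginals and arbitrary dimensions and correlations, whose maximum $M$ satisfies $\E M\to\infty$. We prove that Kendall's tau between the two largest coordinates is asymptotically at least $1/2$, its limit for iid samples. It converges to $1/2$ if and only if, for every $K$, the copula of the $K$ largest coordinates converges to the $K$-extremal copula. We also prove the sharp bound $\liminf\,(\E M)^2\Var M\ge\pi^2/6$. If the correlations are bounded away from one, convergence of $u(M-u)$ to the standard Gumbel law, for some levels $u\to\infty$, already forces the $K$ largest coordinates to have the iid limit. For nonnegative correlations we obtain inequalities in every fixed dimension, with equality under independence.
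\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

How much does the dependence among the largest values of a sample remember of the law of the sample? For iid samples it remembers nothing. Sanfins and Valle \cite{sanfinsvalle}, extending the bivariate result of Mendes and Sanfins \cite{mendessanfins}, showed that the limit laws of the $K$ largest order statistics share one copula, which they called the $K$-extremal copula. Kendall's tau between its first two coordinates is $1/2$. They also observed that weakly dependent stationary sequences lead to the same limit. Here we ask exactly when this copula appears, and in which direction the dependence moves when it does not. We answer both questions for Gaussian vectors with standard normal marginals, assuming only that the expected maximum tends to infinity. Kendall's tau between the two largest coordinates cannot stay below $1/2$ in the limit. If it tends to $1/2$, then the $K$ largest coordinates behave as those of an iid sample, for every $K$.

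The classical results give sufficient conditions on the correlations. Berman's condition yields the iid limit, see \cite{berman} and \cite{llr}. Slower decay produces random shifts or normal limits \cite{mittalylvisaker,limuirhead}, and correlations close to one produce clusters \cite{hsinghuslerreiss}. Further limits are known for particular fields, see for instance \cite{biskuplouidor} and \cite{heiny}. Under strong mixing, the limit laws of the two largest values were described by Welsch \cite{welsch} and Mori \cite{mori}. Our results use no stationarity, no decay of correlations, and no relation between the dimension and the height of the maximum.

On the way we show that the Gumbel law is asymptotically the most concentrated law for the maximum $M$ of such a vector. The closest earlier results that we know are the bound $(\E M)^2\Var M\ge c$ of Ding, Eldan and Zhai \cite[Theorem 1.8]{dingeldanzhai} and the anti-concentration inequality of Chernozhukov, Chetverikov and Kato \cite{cck}. We obtain the sharp asymptotic constants $\pi^2/6$ and $1/e$ for these two problems. Related recent work gives scale-free density bounds \cite{vijaykumar} and a sharp comparison for the size of the maximum \cite{mulgund}. We also prove that, if the correlations are bounded away from one, a Gumbel limit at the smallest possible scale determines the joint limit of the $K$ largest coordinates.

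Section \ref{sec:stat} contains the statements, with examples showing the role of the assumptions. The proofs are in Section \ref{sec:proofs}.

\section{Statements}
\label{sec:stat}

A \emph{Gaussian sample} is a centered Gaussian vector $X=(X_1,\dots,X_d)$, $d\ge2$, with unit variances. Its correlations $r_{ij}$ are arbitrary. Let $M_1\ge M_2\ge\cdots$ be its order statistics, with $M_k=-\infty$ for $k>d$, and let $F$ be the distribution function of $M_1$. Kendall's tau between the two largest coordinates is
\begin{equation}
\label{eq:tau}
\tau=1-4\,\PP(M_1>M_1',\ M_2<M_2'),
\end{equation}
where $(M_1',M_2')$ is an independent copy of $(M_1,M_2)$. For a sequence of Gaussian samples, of arbitrary dimensions, we write $r_{ij}^{(n)}$, $M_{k,n}$, $F_n$ and $\tau_n$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit rate Poisson process on $(0,\infty)$. The $K$-extremal copula $C_K$ of \cite{sanfinsvalle} is the copula of $(-\log\Gamma_1,\dots,-\log\Gamma_K)$. The standard Gumbel law is the law of $-\log\Gamma_1$. We denote by $\varphi$ and $\Phi$ the standard normal density and distribution function, and we put
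$$
\bar\Phi=1-\Phi,\qquad \ell(p)=p\log(1/p),\qquad \ell(0)=0 .
$$

Our first result says that negative correlations are not seen among the highest coordinates.

\begin{proposition}
\label{prop:pos}
For every sequence of Gaussian samples, every sequence $u_n\to\infty$ and all $L,\delta>0$,
$$
\PP\Big(M_{1,n}\le u_n+\frac{L}{u_n},\ \text{ and }\ \min(X_i,X_j)\ge u_n-\frac{L}{u_n}\ \text{ for some $i,j$ with }\ r^{(n)}_{ij}\le-\delta\Big)\to0 .
$$
\end{proposition}

This is an analogue of Talagrand's positivity principle for spin glasses, see \cite{panchenko}. That principle is derived from the Ghirlanda--Guerra identities, which are usually enforced by perturbing the model. Proposition \ref{prop:pos} holds for the given sample.

If there are no negative correlations at all, the comparison with independent samples holds in every dimension.

\begin{theorem}
\label{thm:exact}
Let $X$ be a Gaussian sample with $r_{ij}\ge0$ for all $i,j$, and put $\bar r=d^{-2}\sum_{i,j}r_{ij}$. Then $\log F(y)/\log\Phi(y)$ is nondecreasing in $y$, we have $F\le\Phi^{1/\bar r}$, and
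$$
\tau\ \ge\ \frac{1-\bar r}{2-\bar r}\,.
$$
Both inequalities are equalities if the coordinates are independent.
\end{theorem}

The ratio $\log F(y)/\log\Phi(y)$ is the effective number of independent coordinates at level $y$. The next theorem contains the asymptotic form of its monotonicity, for correlations of either sign.

\begin{theorem}
\label{thm:gumbel}
Consider any sequence of Gaussian samples.
\begin{enumerate}
\item[(i)] If $u_n\to\infty$ and $s>0$, then $F_n(u_n+s/u_n)\le F_n(u_n)^{\exp(-s)}+o(1)$.
\item[(ii)] If $u_n\to\infty$, the probability that exactly one coordinate exceeds $u_n$ is at most $\ell(F_n(u_n))+o(1)$, and so at most $1/e+o(1)$.
\item[(iii)] If $\E M_{1,n}\to\infty$, then
$$
\liminf_{n\to\infty}\ (\E M_{1,n})^2\,\Var M_{1,n}\ \ge\ \frac{\pi^2}{6}\,.
$$
If the product converges to $\pi^2/6$, then $u_n(M_{1,n}-u_n)$ converges to the standard Gumbel law for some $u_n\to\infty$.
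\end{enumerate}
\end{theorem}

Since $\ell\le1/e$, part (i) gives $\PP(u_n<M_{1,n}\le u_n+s/u_n)\le s/e+o(1)$. Independent samples attain the bounds in (i), (ii) and (iii); for the convergence of the variance see \cite{pickands}.

We come to the main result.

\begin{theorem}
\label{thm:main}
Consider any sequence of Gaussian samples with $\E M_{1,n}\to\infty$. Then
$$
\liminf_{n\to\infty}\tau_n\ \ge\ \frac12\,.
$$
Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\tau_n\to1/2$;
\item[(b)] for some $K\ge2$, the copula of $(M_{1,n},\dots,M_{K,n})$ converges to $C_K$;
\item[(c)] the same holds for every $K\ge2$;
\item[(d)] there is a sequence $u_n\to\infty$ such that, for every $K$,
$$
\big(u_n(M_{1,n}-u_n),\dots,u_n(M_{K,n}-u_n)\big)\ \to\ (-\log\Gamma_1,\dots,-\log\Gamma_K)
$$
in distribution.
\end{enumerate}
\end{theorem}

In (b) and (c) it is understood that the dimension is at least $K$ for large $n$.

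\begin{remark}
Kendall's tau and the copulas do not change when one strictly increasing function is applied to all the coordinates. So the inequality and the equivalence of (a), (b) and (c) also hold for samples with the same Gaussian copulas and any continuous parent distribution. The condition $\E M_{1,n}\to\infty$ is needed, since two independent variables give $\tau=1/3$.
\end{remark}

\begin{remark}
Positive dependence cannot replace the Gaussian copula. Let $\theta$ be uniform on $\{0,1\}$. Given $\theta$, take $n$ independent variables, each uniform on $[2,3]$ with probability $1/n$, uniform on $[\theta,\theta+1]$ with probability $n^{-1/2}$, and uniform on $[-1,0]$ otherwise. These variables are exchangeable and associated. After transformation to normal marginals their maximum tends to infinity. Pool two independent such samples. If $\theta=\theta'$, the probability that their top pairs are discordant tends to $1/4$. If $\theta\ne\theta'$, it tends to $0$, $1/2$ or $1/4$ according as $[2,3]$ contains $0$, $1$ or more points. Hence $\tau_n\to1/2-e^{-2}/4$.
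\end{remark}

For iid samples, convergence of the normalized maximum implies convergence of the $K$ largest order statistics. Our last result is a version of this fact for dependent samples.

\begin{theorem}
\label{thm:types}
Consider a sequence of Gaussian samples with $\sup_n\max_{i\ne j}r^{(n)}_{ij}<1$. If $u_n\to\infty$ and $u_n(M_{1,n}-u_n)$ converges to the standard Gumbel law, then (d) of Theorem \ref{thm:main} holds with the same $u_n$. In particular, (a)--(d) hold for such a sequence if $\E M_{1,n}\to\infty$ and $(\E M_{1,n})^2\Var M_{1,n}\to\pi^2/6$.
\end{theorem}

\begin{remark}
The bound on the correlations cannot be dropped, as we see by listing each term of an iid sample twice. The scale $1/u_n$ also matters. Take the coordinates $(Y_i+Y'_j)/\sqrt2$, with $i\le n$, $j\le e^n$ and all $Y_i,Y_j'$ independent standard normal. The correlations are at most $1/2$. The maximum is asymptotically Gumbel on the scale $(\log n)^{-1/2}$, but $M_{1,n}-M_{2,n}$ is of order $n^{-1/2}$, and so $\tau_n\to1$.
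\end{remark}

\section{Proofs}
\label{sec:proofs}

We may assume that all correlation matrices are nonsingular. Indeed, replace $X$ by $\sqrt{1-\varepsilon^2}X+\varepsilon X'$, where $X'$ is independent of $X$ and has iid standard normal coordinates. As $\varepsilon\to0$, the correlations converge and the order statistics converge in $L^2$. Since $M_1$ and $M_2$ have no atoms, $F$ and $\tau$ converge too. For a sequence of samples we let $\varepsilon_n\to0$ fast enough.

So we write $X_i=\ip{v_i}{g}$, where $v_1,\dots,v_d$ are linearly independent unit vectors and $g$ has law $N(0,\mathrm{Id})$ in $\R^d$. We regard the order statistics, and the index $I$ of the maximum, as functions of $g$. For $\alpha\in[0,1]$ and $\rho=\sqrt{1-\alpha^2}$, we realize $g$ as
$$
g=\rho z+\alpha w,
$$
with $z$ and $w$ independent of law $N(0,\mathrm{Id})$. Then $\tilde w=\rho w-\alpha z$ has the same law and is independent of $g$, and
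\begin{equation}
\label{eq:reverse}
z=\rho g-\alpha\tilde w,\qquad w=\alpha g+\rho\tilde w .
\end{equation}
The function $M_1$ is $1$-Lipschitz, so its Hermite expansion gives
$$
\Var M_1\le1,\qquad \E\big(M_1(g)-M_1(z)\big)^2\le2(1-\rho)\le2\alpha^2 .
$$

In asymptotic arguments a sequence $u=u_n\to\infty$ is given, and we omit $n$. We put
$$
x_i=u(X_i-u),\qquad m_k=u(M_k-u),\qquad m=m_1,\qquad \alpha=a/u,
$$
where $a$ does not depend on $n$. With $c_a=u^2(1-\rho)$, we have $a^2/2\le c_a\le a^2$, $c_a\to a^2/2$, and
\begin{equation}
\label{eq:dyn}
x_i(g)=\rho\,x_i(z)-c_a+a\ip{v_i}{w},\qquad \E\big(m(g)-m(z)\big)^2\le2a^2 .
\end{equation}
By (\ref{eq:reverse}), the same holds with $g$ and $z$ exchanged and $-\tilde w$ in place of $w$. Interpolation on this scale is an idea of Biskup and Louidor \cite{biskuplouidor}. A sequence of random variables is \emph{tight on} a sequence of events if its product with their indicators is tight.

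The first lemma collects known facts, see \cite{cck} and \cite{kozbur}.

\begin{lemma}
\label{lem:dens}
The function $F$ is log-concave. At $x>0$, the densities of $M_1$ and $M_2$ are at most $x+1/x$ and $4(x+1/x)$. So limit laws of $m_1$ and $m_2$ in $[-\infty,\infty]$ have bounded densities on $\R$.
\end{lemma}

\no\textbf{Proof:} The set $\{(g,y):M_1(g)\le y\}$ is convex, and marginals of log-concave functions are log-concave \cite{prekopa}. This gives the first claim. The density of $M_1$ is
$$
f(x)=\varphi(x)\sum_i\PP\big(X_j-r_{ij}X_i\le(1-r_{ij})x\ \text{ for all }j\ne i\big).
$$
So $f/\varphi$ is nondecreasing, and $1\ge f(x)\bar\Phi(x)/\varphi(x)\ge f(x)/(x+1/x)$. Now keep each coordinate independently with probability $1/2$. With probability $1/4$, independently of $X$, the largest coordinate kept is $M_2$. The bound for the maximum of a subvector then gives the bound for $M_2$. $\square$

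\medskip

Let $S_L(z)=\{v_i:x_i(z)\ge-L\}$. Parts (i) and (ii) of the next lemma are variants of arguments on chaos and near-maximizers, see \cite{chatterjee}, \cite{dingeldanzhai} and \cite{ota}.

\begin{lemma}
\label{lem:chaos}
Fix $L,\eta>0$.
\begin{enumerate}
\item[(i)] The largest number of points of $S_L(z)$ at mutual distances at least $\eta$ is tight on $\{m(z)\le L\}$.
\item[(ii)] As $a\to\infty$,
$$
\limsup_n\PP\big(m(z)\le L,\ m(g)\le L,\ |\ip{v}{v'}|>2\eta\text{ for some }v\in S_L(z),\,v'\in S_L(g)\big)\to0 .
$$
\item[(iii)] If $M_1/u\to1$ in probability, then $m_1-m_2$ is tight.
\end{enumerate}
\end{lemma}

\no\textbf{Proof:} (i) The set is empty if $m(z)<-L$. On $\{|m(z)|\le L\}$, formula (\ref{eq:dyn}) with $a=1$ gives
$$
\max_{v\in S_L(z)}\ip{v}{w}\le m(g)-m(z)+2L+1 .
$$
The conditional expectation of the left side given $z$ is the Gaussian width of $S_L(z)$. It is nonnegative, and its integral over this event is at most $2L+3$. By Sudakov's inequality \cite{ledouxtalagrand}, a set with $N$ points at mutual distances at least $\eta$ has width at least $c\eta\sqrt{\log N}$, with $c>0$ universal. Markov's inequality gives (i).

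(ii) Condition on $z$, and suppose that $S_L(z)$ contains an $\eta$-net with at most $N$ points. Let $e$ be a point of the net or its opposite, and put $W_e=\max\{x_j(g):\ip{v_j}{e}\ge\eta\}$, with $\max\emptyset=-\infty$. When $w$ moves in the direction $e$, a finite $W_e$ increases at rate at least $a\eta$. Hence $\PP(|W_e|\le L\mid z)\le L/(a\eta)$. The event in (ii) implies $|W_e|\le L$ for one of at most $2N$ vectors $e$. We conclude by (i).

(iii) Let $i=I(z)$ and
$$
\Delta=m(g)-x_i(g)=u(1-\rho)M_1(z)+\big[m(g)-m(z)-a\ip{v_i}{w}\big].
$$
The first term tends to $a^2/2$ in probability, and the bracket has $L^2$ norm at most $3a$. So $\limsup_n\PP(\Delta\notin(0,a^2))=O(a^{-2})$. If $\Delta>0$, then $i\ne I(g)$ and $m_1(g)-m_2(g)\le\Delta$. $\square$

\bigskip

\no\textbf{Proof of Proposition \ref{prop:pos}:} For $\lambda>0$ define
$$
D(z,g)=\max_{i,j}\big[x_i(z)+x_j(g)-\lambda r_{ij}\big]-m(z)-m(g)\ \in[-\lambda,\lambda].
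$$
This quantity rewards negatively correlated pairs. We show that, after a cutoff, its mean can hardly decrease when $a$ grows, although Lemma \ref{lem:chaos}(ii) removes the reward for large $a$.

\emph{Step 1.} Let $\chi:\R\to[0,1]$ be smooth with compact support and $|\chi'|\le1/\Lambda$. Put $\Psi(a)=\E[D(z,g)\chi(m(z))\chi(m(g))]$. We claim that
\begin{equation}
\label{eq:mono}
\Psi(0)\le\Psi(a)+a^2\big(4/\Lambda+\lambda/\Lambda^2\big).
\end{equation}
Replace each maximum $\max_k t_k$ in the definition of $\Psi$, including those inside $\chi$, by $\beta^{-1}\log\sum_ke^{\beta t_k}$. It suffices to prove (\ref{eq:mono}) for this smooth version and to let $\beta\to\infty$. We still have $|D|\le\lambda$, $|\nabla m|\le u$, $|\nabla_zD|\le2u$ and $|\nabla_gD|\le2u$.

Let $\mathcal L=\sum_k\partial_{z_k}\partial_{g_k}$. Let $\pi_{ij}$ be the probability weights proportional to $\exp\{\beta(x_i(z)+x_j(g)-\lambda r_{ij})\}$, with marginals $\pi_{i\cdot}$ and $\pi_{\cdot j}$. The quantity $\log(\pi_{ij}/\pi_{i\cdot}\pi_{\cdot j})$ equals $-\beta\lambda r_{ij}$ plus a function of $i$ plus a function of $j$. Therefore
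$$
\mathcal LD=\beta u^2\sum_{i,j}(\pi_{ij}-\pi_{i\cdot}\pi_{\cdot j})\,r_{ij}
=-\frac{u^2}{\lambda}\sum_{i,j}(\pi_{ij}-\pi_{i\cdot}\pi_{\cdot j})\log\frac{\pi_{ij}}{\pi_{i\cdot}\pi_{\cdot j}}\ \le\ 0 .
$$
By the product rule, $\mathcal L[D\,\chi(m(z))\chi(m(g))]\le u^2(4/\Lambda+\lambda/\Lambda^2)$. By Gaussian integration by parts, the mean of the left side is the derivative of $\Psi$ with respect to $\rho$. Integrating from $\rho$ to $1$ and using $u^2(1-\rho)\le a^2$, we get (\ref{eq:mono}).

\emph{Step 2.} Suppose that the event in the statement has probability at least $c>0$ along a subsequence. Along a further subsequence, $m$ converges in law to some $Y$ with values in $[-\infty,\infty]$. Put $\eta=c\delta/14$ and choose $L_1\ge L$ with $\PP(L_1\le|Y|<\infty)<\eta$. Then
\begin{equation}
\label{eq:annulus}
\limsup_n\PP(L_1\le|m|\le T)<\eta\quad\text{for every finite }T .
\end{equation}
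We only use cutoffs $\chi$ equal to $1$ on $[-L_1,L_1]$.

By Lemma \ref{lem:chaos}(ii), there is $a=a_1$ for which the event
$$
\{|m(z)|\le L_1,\ |m(g)|\le L_1,\ r_{I(z)I(g)}>2\eta\}
$$
has upper limiting probability at most $\eta$. The same bound holds for $\{|m(z)|\le L_1<|m(g)|\}$, by (\ref{eq:annulus}) and the tightness of $m(g)-m(z)$. By the reversed form of (\ref{eq:dyn}), it also holds for $\{|m(g)|\le L_1,\ x_{I(g)}(z)<-C\}$ if $C$ is large. Outside these three events, if $|m(z)|\le L_1$, the pair $(I(z),I(g))$ shows that
$$
D(z,z)\ge-C-L_1-2\eta\lambda .
$$
If $z$ belongs to the event in the statement, then $|m(z)|\le L$ and $D(z,z)\ge\delta\lambda-4L$. Fix $\lambda$ with $\eta\lambda\ge\max(C+L_1,4L)$. We use $D\ge-\lambda$ on the three exceptional events and on $\{\chi(m(z))\ne0,\ |m(z)|>L_1\}$. For every admissible $\chi$, this gives
$$
\liminf_n\Psi(0)/\lambda\ \ge\ c\delta-3\eta-4\eta .
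$$

\emph{Step 3.} A pair $(i,j)$ attaining the maximum in $D(z,g)$ satisfies $x_i(z)\ge m(z)-2\lambda$, $x_j(g)\ge m(g)-2\lambda$ and $D(z,g)\le-\lambda r_{ij}$. Apply Lemma \ref{lem:chaos}(ii) with $L_1+2\lambda$ in place of $L$. We find $a$ for which $\{|m(z)|\le L_1,\ |m(g)|\le L_1,\ D(z,g)>2\eta\lambda\}$ has upper limiting probability at most $\eta$. Together with (\ref{eq:annulus}), this gives $\limsup_n\Psi(a)/\lambda\le5\eta$ for every admissible $\chi$. Finally choose $\chi$ with $\Lambda$ so large that the error in (\ref{eq:mono}) is at most $\eta\lambda$. Then $c\delta\le13\eta$, a contradiction. $\square$

\bigskip

We next express $\ell(F)$ in terms of the interpolation. For $0<\alpha<1$ put
$$
h(z,y)=\PP(M_1(g)\le y\mid z),\qquad \kappa(z,i,y)=-\E\big[\ip{v_i}{w}\mid z,\ M_1(g)\le y\big].
$$
With $I=I(g)$ and $M_1=M_1(g)$, define
$$
U=h(z,M_1),\qquad \kappa_\alpha=\kappa(z,I,M_1),\qquad b=\ip{v_I}{w}.
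$$
The variable $U$ is uniform on $(0,1)$, and $|\kappa_\alpha|\le U^{-1/2}$ by the Cauchy--Schwarz inequality. By (\ref{eq:reverse}),
\begin{equation}
\label{eq:b}
b=\alpha M_1+\rho N,\qquad\text{with $N$ standard normal and independent of $g$.}
\end{equation}

\begin{lemma}
\label{lem:entropy}
For every $d\ge1$ and every bounded interval $J$,
$$
\int_J\ell(F(y))\,dy=\int_0^1\E[\kappa_\alpha;\ M_1\in J]\,d\alpha ,
$$
and the integrand on the right is nonnegative.
\end{lemma}

\no\textbf{Proof:} Put $\rho=e^{-t}$. Then $h(\cdot,y)$ is the image of $\one\{M_1\le y\}$ under the Ornstein--Uhlenbeck semigroup at time $t$. The entropy production formula for this semigroup \cite[Chapter 5]{bgl} reads
$$
\ell(F(y))=\int_0^\infty\E\big[\,|\nabla_zh|^2/h\,\big]\,dt .
$$
Define $p_i$ by $p_i(z,y)\,dy=\PP(I=i,\ M_1\in dy\mid z)$. Differentiating the constraints $\alpha\ip{v_i}{w}\le y-\rho\ip{v_i}{z}$ gives $\nabla_zh=-\rho\sum_ip_iv_i$. Differentiating the conditional density of $g$ instead gives $\ip{v_i}{\nabla_zh}=-(\rho/\alpha)\,h\,\kappa(z,i,y)$. Hence
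$$
\frac{|\nabla_zh|^2}{h}=\frac{\rho^2}{\alpha}\sum_ip_i(z,y)\,\kappa(z,i,y).
$$
Since $d\alpha=(\rho^2/\alpha)\,dt$, integration over $y\in J$ completes the proof. $\square$

\medskip

For $d=1$ we have $\kappa_\alpha=\psi(b)$, where $\psi=\varphi/\Phi$. To compare the general case with this one, let $\hat w$ be a copy of $w$ and $\xi$ a standard normal variable, with $z,w,\hat w,\xi$ independent. Put
$$
\hat g=\rho z+\alpha\hat w,\qquad \zeta=\ip{v_I}{\hat w},\qquad \check g=\hat g-\alpha(\zeta-\xi)v_I,
$$
where $I$ is still $I(g)$. Let
$$
\hat E=\{M_1(\hat g)\le M_1(g)\},\qquad \check E=\{M_1(\check g)\le M_1(g)\},
$$
and write $\E_0$ for the conditional expectation given $(z,w)$. Under this conditioning, $\hat E$ has probability $U$ and is contained in $\{\zeta\le b\}$, and the pairs $(\hat g,\zeta)$ and $(\check g,\xi)$ are exchangeable. Since $\E_0[\xi;\ \xi\le b]=-\varphi(b)$,
\begin{align}
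U\Phi(b)\big(\kappa_\alpha-\psi(b)\big)&=\E_0\big[(\xi-\zeta)\one_{\hat E};\ \xi\le b\big]\nonumber\\
&=\E_0\big[(\zeta-\xi)(\one_{\check E}-\one_{\hat E});\ \xi<\zeta\le b\big]=A^+-A^-,
\label{eq:compare}
\end{align}
where
$$
A^+=\E_0\big[(\zeta-\xi)\one_{\check E\setminus\hat E};\ \xi<\zeta\le b\big],\qquad
A^-=\E_0\big[(\zeta-\xi)\one_{\hat E\setminus\check E};\ \xi<\zeta\le b\big].
$$

\bigskip

\no\textbf{Proof of Theorem \ref{thm:exact}:} If $\xi<\zeta$ and all $r_{ij}\ge0$, passing from $\hat g$ to $\check g$ increases no coordinate of the sample. So $A^-=0$ and $\kappa_\alpha\ge\psi(b)$. By Lemma \ref{lem:entropy} and (\ref{eq:b}), for almost every $y$,
$$
\ell(F(y))\ge f(y)\int_0^1\E\,\psi(\alpha y+\rho N)\,d\alpha .
$$
For $d=1$ there is equality, so the integral equals $\ell(\Phi(y))/\varphi(y)$. Hence
\begin{equation}
\label{eq:exact}
f/\ell(F)\le\varphi/\ell(\Phi),
\end{equation}
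which says that $\log F/\log\Phi$ is nondecreasing. The average of the coordinates has variance $\bar r$, so $F(y)\le\Phi(y/\sqrt{\bar r})$. The limit of the ratio at $-\infty$ is therefore at least $1/\bar r$, and $F\le\Phi^{1/\bar r}$.

The probability $\PP(X_j<y\text{ for all }j\ne i\mid X_i=t)$ is nonincreasing in $t$. Multiply it by $\varphi(t)$, integrate over $t>x$ and sum over $i$. For $y\le x$ we get
$$
\PP(M_1>x,\ M_2<y)\le\frac{\bar\Phi(x)}{\varphi(x)}\,f(x)\,\PP(M_2<y\mid M_1=x).
$$
Evaluate this at $(x,y)=(M_1',M_2')$. Given $M_1'=x$, the last factor has mean at most $1/2$. So $1-\tau\le2\int(\bar\Phi f/\varphi)\,dF$. Put $t=\log(1/\Phi)$, so that $t\le\bar r\log(1/F)$. By (\ref{eq:exact}) and the monotonicity of $(e^t-1)/t$,
$$
\frac{\bar\Phi f}{\varphi}\le\ell(F)\,\frac{e^t-1}{t}\le\frac{F^{1-\bar r}-F}{\bar r}\,.
$$
Integration gives $1-\tau\le1/(2-\bar r)$. For independent coordinates $\bar r=1/d$, and every inequality in this paragraph is an equality. $\square$

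\bigskip

We now use Proposition \ref{prop:pos} to carry these arguments over to arbitrary correlations.

\begin{lemma}
\label{lem:limit}
Suppose that $m$ converges in law in $[-\infty,\infty]$, and let $G(y)=\lim_n\PP(m\le y)$ for $y\in\R$. For every bounded interval $J$,
\begin{equation}
\label{eq:limit}
\int_J\ell(G(y))\,dy\ \ge\ \int_JG'(y)\,dy+\int_0^\infty\liminf_n\E[A^+;\ m(g)\in J]\,da ,
\end{equation}
where $A^+$ is computed with $\alpha=a/u$. In particular $G'\le\ell(G)$ almost everywhere. Unless $G\equiv0$ or $G\equiv1$, we have $0<G<1$ on $\R$, and $e^y\log(1/G(y))$ is nondecreasing.
\end{lemma}

\no\textbf{Proof:} Fix $a>0$. We first show that $\E[A^-;\ m(g)\in J]\to0$. By the Cauchy--Schwarz inequality, it is enough to prove that
\begin{equation}
\label{eq:Aminus}
\PP\big(m(g)\in J,\ \xi<\zeta,\ m(\hat g)\le m(g)<m(\check g)\big)\to0 .
\end{equation}
Put $s=a(\zeta-\xi)$, so that $x_j(\check g)=x_j(\hat g)-s\,r_{Ij}$. On $\{m(g)\in J\}$, the variables $s$, $b$ and $x_I(\hat g)=m(g)+a(\zeta-b)$ are tight. If the event in (\ref{eq:Aminus}) occurs and $m(\hat g)\le m(g)-\varepsilon$, then some $j$ has $r_{Ij}<-\varepsilon/s$ and $x_j(\hat g)\ge m(g)-s$. By Proposition \ref{prop:pos} applied to $\hat g$, this has probability tending to zero.

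It remains to treat the case $m(\hat g)\le m(g)<m(\hat g)+\varepsilon$. Given $z$, the density of $m(g)$ on $\{I=i\}$ is $a^{-1}\varphi(b_i(y))q_i(y)$, where
$$
b_i(y)=\frac{y-\rho x_i(z)+c_a}{a},\qquad q_i(y)=\PP(I=i\mid z,\ x_i(g)=y).
$$
As in Lemma \ref{lem:dens}, $q_i$ is nondecreasing, so $q_i(y)\bar\Phi(b_i(y))\le\PP(I=i\mid z)$. Summing over the $i$ with $b_i(y)\le B$, we see that the conditional density of $m(g)$ on $\{b\le B\}$ is at most $1/(a\bar\Phi(B))$. Since $g$ and $\hat g$ are independent given $z$, the remaining case has probability at most
$$
\PP(m(g)\in J,\ b>B)+\frac{\varepsilon}{a\bar\Phi(B)}\,.
$$
Letting $n\to\infty$, then $\varepsilon\to0$, then $B\to\infty$ proves (\ref{eq:Aminus}).

We have $U^2\le U\Phi(b)\le1$. By (\ref{eq:compare}), the negative part $(\kappa_\alpha-\psi(b))^-$ is at most $A^-/U^2$, so it tends to zero in probability on $\{m(g)\in J\}$. It is uniformly integrable there, being at most $U^{-1/2}+|b|+1$. Formula (\ref{eq:compare}) also gives
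$$
\kappa_\alpha-\psi(b)\ge A^+-A^--(\kappa_\alpha-\psi(b))^- .
$$
Since $\psi$ is Lipschitz, (\ref{eq:b}) now yields
$$
\liminf_n\E[\kappa_{a/u};\ m(g)\in J]\ge\E\,\psi(a+N)\int_JG'+\liminf_n\E[A^+;\ m(g)\in J].
$$
After a change of variables, Lemma \ref{lem:entropy} reads
$$
\int_J\ell(\PP(m\le y))\,dy=\int_0^u\E[\kappa_{a/u};\ m(g)\in J]\,da .
$$
Fatou's lemma gives (\ref{eq:limit}), because $\int_0^\infty\E\,\psi(a+N)\,da=\E[-\log\Phi(N)]=1$.

The function $G$ is Lipschitz and $G'\le\ell(G)$. So $e^y\log(1/G(y))$ is nondecreasing on the interval where $0<G<1$. It would tend to $\infty$ at a finite left endpoint of this interval, and to $0$ at a finite right endpoint. Hence the interval is empty or equal to $\R$. $\square$

\medskip

For $s\ge0$, let $m_2^s=\max_{j\ne I}(x_j+s\,r_{Ij})$. This is the second largest value after the maximum has been raised by $s$ in the direction $v_I$.

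\begin{lemma}
\label{lem:transport}
For every bounded interval $J$, every $s\ge0$ and every $y\in\R$,
$$
\PP(m_1-s\in J,\ m_2\le y)\ \ge\ e^{-s}\,\PP(m_1\in J,\ m_2^s\le y)+o(1).
$$
If $y<\inf J$, the two sides differ by $o(1)$.
\end{lemma}

\no\textbf{Proof:} Let $s>0$. On $\{I=i,\ m_1\in J\}$, the translation $g\mapsto g+(s/u)v_i$ preserves $I$ and multiplies the Gaussian density by $e^{-s}(1+o(1))$, uniformly. It maps $\{I=i,\ m_1\in J,\ m_2^s\le y\}$ into $\{I=i,\ m_1-s\in J,\ m_2\le y\}$. Summing over $i$ gives the inequality. A point of the second set which is not in the image has $x_j-s\,r_{ij}\ge\inf J$ for some $j\ne i$. Then $x_j\ge\inf J-s$ and $r_{ij}\le-(\inf J-y)/s$. If $y<\inf J$, Proposition \ref{prop:pos} shows that these points have total probability $o(1)$. $\square$

\begin{lemma}
\label{lem:two}
Suppose that $M_1/u\to1$ in probability and that $(m_1,m_2)$ converges in law in $[-\infty,\infty]^2$ to $(Y_1,Y_2)$. Put $G(x)=\PP(Y_1\le x)$ and $H(x,y)=\PP(Y_1>x,\ Y_2\le y)$. Then, for almost every $x\in\R$ and all real $y\le x$,
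$$
H(x,y)\le G'(x)\,\PP(Y_2<y\mid Y_1=x).
$$
\end{lemma}

\no\textbf{Proof:} By Lemma \ref{lem:chaos}(iii), almost surely $Y_1$ and $Y_2$ are both finite or are equal. By Lemma \ref{lem:dens}, $H$ is continuous. Let $y<x$, $J=(x,x+\varepsilon]$ and $s,\eta>0$. If $m_2^s\le y$ and $m_2>y+\eta$, the two largest coordinates have correlation below $-\eta/s$. So Proposition \ref{prop:pos} and Lemma \ref{lem:transport} give, after letting $\eta\to0$,
$$
\PP(Y_1-s\in J,\ Y_2\le y)\le e^{-s}\,\PP(Y_1\in J,\ Y_2\le y).
$$
Summing over $s=0,\varepsilon,2\varepsilon,\dots$ we get $H(x,y)\le\PP(Y_1\in J,\ Y_2\le y)/(1-e^{-\varepsilon})$. Let $\varepsilon\to0$. By Lebesgue's differentiation theorem, $H(x,y)\le G'(x)\PP(Y_2\le y\mid Y_1=x)$ for almost every $x$ and all rational $y<x$. For general $y\le x$, take rationals increasing strictly to $y$. $\square$

\bigskip

\no\textbf{Proof of Theorem \ref{thm:gumbel}:} For (i) and (ii) it suffices to consider subsequences along which $(m_1,m_2)$ converges in law and $u_n-\E M_{1,n}$ converges in $[-\infty,\infty]$.

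Lemma \ref{lem:limit} gives $G(s)\le G(0)^{\exp(-s)}$, which is (i).

If $u_n-\E M_{1,n}$ is bounded, Lemmas \ref{lem:two} and \ref{lem:limit} give $H(x,x)\le\ell(G(x))$ for almost every $x$. By continuity this holds at $x=0$, which is (ii). If $u_n-\E M_{1,n}\to\infty$, then $\PP(M_{1,n}>u_n)\to0$. If $u_n-\E M_{1,n}\to-\infty$, then Lemma \ref{lem:chaos}(iii) at the level $\E M_{1,n}$ shows that $\PP(M_{2,n}\le u_n)\to0$. So (ii) holds in all cases.

For (iii), let $\mu_n=\E M_{1,n}$, let $Q_n=F_n^{-1}$ and let $Q(p)=-\log\log(1/p)$. Since $\Var M_{1,n}\le1$, we have $Q_n(p)/\mu_n\to1$. Part (i) with $u_n=Q_n(p)$ shows that, for $0<p<p'<1$,
$$
\liminf_n\Delta_n(p,p')\ge\Delta(p,p'),
$$
where $\Delta_n=\mu_n(Q_n(p')-Q_n(p))$ and $\Delta=Q(p')-Q(p)$. The integrals of $\Delta_n^2$ and $\Delta^2$ over $\{p<p'\}$ are $\mu_n^2\Var M_{1,n}$ and $\pi^2/6$. Fatou's lemma gives the inequality.

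By dominated convergence, the integral of $(\Delta^2-\Delta_n^2)^+$ tends to zero. So if $\mu_n^2\Var M_{1,n}\to\pi^2/6$, then $\Delta_n^2\to\Delta^2$ in $L^1$. As $\Delta_n$ is monotone in each variable and $\Delta$ is continuous, $\Delta_n\to\Delta$ pointwise. This is convergence to the Gumbel law with $u_n=Q_n(1/e)$. $\square$

\bigskip

The last two theorems will follow from the asymptotic orthogonality of the high coordinates:
\begin{equation}
\label{eq:orth}
\PP\big(\min(x_i,x_j)\ge-L\text{ and }|r_{ij}|\ge\delta\text{ for some }i\ne j\big)\to0\quad\text{for all }L,\delta>0 .
\end{equation}
Passing from independent motions to a Poisson limit is an idea of Liggett \cite{liggett}, used for Gaussian fields in \cite{biskuplouidor}.

\begin{lemma}
\label{lem:poisson}
If $m$ converges to the standard Gumbel law and (\ref{eq:orth}) holds, then $(m_1,\dots,m_K)$ converges in law to $(-\log\Gamma_1,\dots,-\log\Gamma_K)$ for every $K$.
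\end{lemma}

\no\textbf{Proof:} Let $G(y)=\exp(-e^{-y})$ and $\mathcal N(y)=\#\{i:x_i(g)>y\}$. By (\ref{eq:orth}) and Lemma \ref{lem:chaos}(i), $\mathcal N(y)$ is tight. By (\ref{eq:orth}) again, $(m_2^s-m_1)^+\to0$ in probability for each $s$. Apply Lemma \ref{lem:transport} with $J=(y-\varepsilon,y]$, sum over $s=\varepsilon,2\varepsilon,\dots$ and let $\varepsilon\to0$. We obtain
\begin{equation}
\label{eq:one}
\liminf_n\PP(\mathcal N(y)=1)\ge G'(y)=\ell(G(y)).
\end{equation}

Fix finitely many levels, the smallest being $y_*$. Let
$$
\mathcal S=\{i:x_i(z)\ge-T\},\qquad p_i(y)=\PP(x_i(g)>y\mid z).
$$
In what follows we let $n\to\infty$, then $T\to\infty$, then $a\to\infty$. We use three facts.

First, with probability tending to one, every $i$ with $x_i(g)>y_*$ lies in $\mathcal S$. This follows from the tightness of $\mathcal N(y_*)$ and the reversed form of (\ref{eq:dyn}).

Second, for fixed $T$ the size of $\mathcal S$ is tight, and the correlations within $\mathcal S$ tend to zero in probability. So the total variation distance between the conditional law of $(x_i(g))_{i\in\mathcal S}$ given $z$ and the product of its marginals tends to zero in probability.

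Third, $p^*=\max_ip_i(y_*)$ is at most $\bar\Phi\big((y_*-|m(z)|+a^2/2)/a\big)$, and so tends to zero in probability.

Let $y$ be one of the levels, and put $\Pi=\prod_{i\in\mathcal S}(1-p_i(y))$ and $\nu(y)=\sum_{i\in\mathcal S}p_i(y)$. Then
$$
\nu(y)\le\log(1/\Pi)\le\nu(y)/(1-p^*).
$$
Under the product law, the probability of no exceedance of $y$ is $\Pi$, and that of exactly one is at most $\min\{1,\ell(\Pi)/(1-p^*)\}$. The three facts and (\ref{eq:one}) give $\E\,\Pi\to G(y)$ and $\liminf\E\,\ell(\Pi)\ge\ell(G(y))$. Since $\ell''\le-1$,
$$
\ell(\Pi)\le\ell(G(y))+\ell'(G(y))(\Pi-G(y))-\tfrac12(\Pi-G(y))^2 .
$$
Hence $\Pi\to G(y)$ in $L^2$, and $\nu(y)\to e^{-y}$ in probability.

By Le Cam's inequality \cite{lecam}, under the product law the points above $y_*$ are within total variation distance $\sum_{i\in\mathcal S}p_i(y_*)^2\le p^*\nu(y_*)$ of a Poisson process with the same mean. So the counts $\mathcal N(y)$ converge jointly to those of a Poisson process with intensity $e^{-y}dy$. Since $\{m_k\le y\}=\{\mathcal N(y)<k\}$, the lemma follows. $\square$

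\medskip

We also record what happens if $m$ is tight and (\ref{eq:orth}) fails. By Proposition \ref{prop:pos}, there are $L,\delta,c>0$ and a subsequence along which, with probability at least $c$, some $i\ne j$ satisfy
$$
\min(x_i(z),x_j(z))\ge-L,\qquad r_{ij}\ge\delta .
$$
Choose such a pair as a function of $z$, and fix $a>0$. For $l\in\{i,j\}$ put $\zeta_l=\ip{v_l}{w}$ and $g^l=g-\alpha\zeta_lv_l$. Then
\begin{equation}
\label{eq:push}
x_k(g)=x_k(g^l)+a\,\zeta_l\,r_{lk}\quad\text{for all }k,
\end{equation}
and, given $z$, the variable $\zeta_l$ is standard normal and independent of $g^l$. By (\ref{eq:dyn}) and (\ref{eq:push}), the variables $m(g^l)$, $x_i(g^l)$ and $x_j(g^l)$ are tight on the event that the pair exists. Let
$$
\mathcal E_l=\{m(g^l)\le B,\ x_i(g^l)\ge-B,\ x_j(g^l)\ge-B\}.
$$
Call $z$ \emph{good} if the pair exists and $\PP(\mathcal E_l\mid z)\ge1/2$ for both values of $l$. By Markov's inequality, we can choose $B$ such that, along the subsequence,
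\begin{equation}
\label{eq:good}
\PP(z\text{ is good})\ge c/2 .
\end{equation}

\bigskip

\no\textbf{Proof of Theorem \ref{thm:main}:} \emph{Step 1: the inequality.} Define $u_n$ by $F_n(u_n)=e^{-3}$. Then $u_n-\E M_{1,n}$ is bounded, so $u_n\to\infty$ and $M_1/u\to1$ in probability. Take a subsequence along which $(m_1,m_2)$ converges in law, and use the notation of Lemma \ref{lem:two}. By (\ref{eq:tau}), we have to show that
$$
q_n=\PP(m_1>m_1',\ m_2<m_2')
$$
has upper limit at most $1/8$. We split this event according to the position of $m_1'$.

The part where $m_1'<-L$ contributes at most $G(-L)$ in the limit. The part where $|m_1'|\le L$ converges to $\E[H(Y_1,Y_2);\ |Y_1|\le L]$, because $Y_1$ and $Y_2$ have no finite atoms and are finite together. For the part where $m_1'>L$, note that the event implies $0<m_1-m_1'\le m_1-m_2$. The function $\log\PP(m\le y)$ is concave and nonpositive, and it equals $-3$ at $0$. So the density of $m$ is at most $3/L$ on $[L,\infty)$. For every $T>0$, this part is therefore at most $\PP(m_1-m_2>T)+3T/L$. Letting $L\to\infty$ and then $T\to\infty$, and using Lemma \ref{lem:chaos}(iii), we get
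$$
\limsup_nq_n\le G(-\infty)+\E[H(Y_1,Y_2);\ |Y_1|<\infty].
$$

Where $G'(x)>0$, put $\theta(x)=H(x,x)/G'(x)$. By Lemma \ref{lem:two}, for almost every such $x$ we have $\theta(x)\le1$ and, for all $y\le x$,
$$
H(x,y)\le G'(x)\min\{\theta(x),\ \PP(Y_2<y\mid Y_1=x)\}.
$$
When $y$ has the conditional law of $Y_2$ given $Y_1=x$, the last probability is stochastically at most a uniform variable. Since $\int_0^1\min(\theta,t)\,dt=(1-(1-\theta)^2)/2$, we obtain
\begin{equation}
\label{eq:key}
\limsup_nq_n\le G(-\infty)+\frac12\int G'(x)^2\,dx-\frac12\int\big(G'(x)-H(x,x)\big)^2dx .
\end{equation}
If $G$ is constant, the right side is at most $e^{-3}<1/8$. Otherwise $\log G$ is concave, nondecreasing and not constant, so $G(-\infty)=0$. By Lemma \ref{lem:limit},
\begin{equation}
\label{eq:quarter}
\int(G')^2\le\int\ell(G)\,G'\le\int_0^1p\log(1/p)\,dp=\frac14\,.
\end{equation}
This proves the inequality.

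\emph{Step 2: the case of equality.} Assume (a), that is, $q_n\to1/8$. For every subsequential limit, $G$ is not constant, there is equality in (\ref{eq:quarter}), and the last integral in (\ref{eq:key}) vanishes. So $G(\infty)=1$, and almost everywhere
\begin{equation}
\label{eq:equal}
G'\,(\ell(G)-G')=0,\qquad H(x,x)=G'(x).
\end{equation}
If $G'(x)=0$ for some $x$, log-concavity would give $G(x)=G(\infty)=1$, contrary to Lemma \ref{lem:limit}. Hence $G'=\ell(G)$ and $G(y)=\exp(-3e^{-y})$. We now replace $u_n$ by $u_n+(\log3)/u_n$, which translates all limit laws. Then $m$ converges to the standard Gumbel law along the whole sequence, and (\ref{eq:equal}) holds for every subsequential limit.

\emph{Step 3: the maximum is uncorrelated with the other high coordinates.} Fix $L,\delta>0$, and let $\mathcal B$ be the event that some $j\ne I$ has $x_j\ge-L$ and $r_{Ij}\ge\delta$. We claim that $\PP(\mathcal B)\to0$. Pass to a subsequence along which $(m_1,m_2)$ converges in law and the measures $\PP(m_1\in\cdot\,,\ \mathcal B)$ converge weakly. Their limit has a density $\gamma\le G'$.

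Fix $x$ and put $s_0=(L+|x|)/\delta$. On $\mathcal B$ we have $m_2^s>x$ for $s>s_0$. For $y<x$ and $J=(x,x+\varepsilon]$, Lemma \ref{lem:transport} therefore gives
$$
\PP(Y_1-s\in J,\ Y_2\le y)\le e^{-s}\int_J\big(G'-\gamma\,\one\{s>s_0\}\big).
$$
Sum over $s=0,\varepsilon,2\varepsilon,\dots$, let $y\uparrow x$ and let $\varepsilon\to0$. We get $H(x,x)\le G'(x)-e^{-s_0}\gamma(x)$ for almost every $x$. By (\ref{eq:equal}), $\gamma=0$ almost everywhere, which proves the claim.

\emph{Step 4: conclusion.} Suppose that (\ref{eq:orth}) fails, and use (\ref{eq:push}) and (\ref{eq:good}) with $a=1$. Let $T=16B/\delta^2$. With probability at least $c\,\bar\Phi(T)/4$, the vector $z$ is good, $\mathcal E_i$ occurs and $\zeta_i\ge T$. On this event the index $k=I(g)$ satisfies
$$
B+\zeta_i\,r_{ik}\ge x_k(g)\ge x_i(g)\ge-B+\zeta_i .
$$
So $r_{ik}\ge1-2B/T$, that is, $|v_k-v_i|\le\delta/2$. Thus $r_{ki}$ and $r_{kj}$ are both at least $\delta/2$. Also $x_i(g)$ and $x_j(g)$ are at least $-B$, and one of $i,j$ differs from $k$. This contradicts Step 3. So (\ref{eq:orth}) holds, and Lemma \ref{lem:poisson} gives (d).

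Weak convergence to a law with continuous marginals implies convergence of the copulas. So (d) implies (c), which implies (b). Finally, (b) implies that the copula of $(M_{1,n},M_{2,n})$ converges to $C_2$. Kendall's tau is continuous under convergence of copulas \cite{nelsen} and equals $1/2$ for $C_2$ \cite{mendessanfins}, so (a) follows. $\square$

\bigskip

\no\textbf{Proof of Theorem \ref{thm:types}:} Choose $\delta_0\in(0,1)$ such that $r^{(n)}_{ij}\le1-\delta_0$ for all $n$ and $i\ne j$. By Lemma \ref{lem:poisson}, it suffices to prove (\ref{eq:orth}). Suppose that it fails, and work along the subsequence described before (\ref{eq:push}). The Gumbel law satisfies $G'=\ell(G)$. By (\ref{eq:limit}), there is therefore $a>0$ such that
\begin{equation}
\label{eq:zero}
\liminf_n\E[A^+;\ |m(g)|\le T]=0\quad\text{for every positive integer }T.
\end{equation}
Fix this $a$, choose $B$ as in (\ref{eq:good}), and choose $y>B$ so large that
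$$
B+(1-\delta_0)(y+2+B)\le y-1 .
$$
Suppose that $\mathcal E_l$ occurs and that $x_l(g)\in[y,y+2]$. Then $0<a\zeta_l\le y+2+B$. By (\ref{eq:push}), $x_k(g)\le y-1$ for all $k\ne l$, while $x_i(g)$ and $x_j(g)$ are at least $-B$. Given $z$, the variable $\zeta_l$ is independent of $g^l$, and $g$ and $\hat g$ are independent with the same law. Hence there is $c_1>0$, not depending on $n$, such that for good $z$ the following events occur together with conditional probability at least $c_1$:
\begin{gather*}
x_i(g)\in[y,y+1],\qquad x_k(g)\le y-1\ \text{ for }k\ne i,\\
x_j(\hat g)\in(y+1,y+2],\qquad x_k(\hat g)\le y-1\ \text{ for }k\ne j,\qquad x_i(\hat g)\ge-B .
\end{gather*}
On these events $I(g)=i$, $\zeta<b$, and $\hat E$ fails. The quantity $x_i(g^i)=\rho x_i(z)-c_a$ depends only on $z$, and lies in $[-B,B]$ because $z$ is good. So $a\zeta=x_i(\hat g)-x_i(g^i)$ lies in $[-2B,y+B]$. Consequently, with conditional probability at least some $c_2>0$, the independent variable $\xi$ is such that
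$$
s=a(\zeta-\xi)\in[3/\delta,4/\delta].
$$
In that case $x_j(\check g)=x_j(\hat g)-s\,r_{ij}\le y-1$. If $x_k(\check g)>y$ for another $k$, then $r_{ik}<-\delta/4$ and $x_k(\hat g)\ge y-4/\delta$. By Proposition \ref{prop:pos} applied to $\hat g$, this has probability $o(1)$. If there is no such $k$, then $\check E$ occurs. Therefore
$$
\E[A^+;\ |m(g)|\le y+1]\ \ge\ \frac{3}{a\delta}\Big(\frac{c\,c_1c_2}{2}-o(1)\Big),
$$
which contradicts (\ref{eq:zero}). The last sentence of the theorem follows from Theorem \ref{thm:gumbel}(iii) and Theorem \ref{thm:main}. $\square$

\bigskip

\end{document}
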